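# Exponential Savings through Abstention: a Characterization for Every Marginal Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the label complexity of agnostic active classification with a reject option, for every class and every distribution of the unlabeled data. Up to logarithms and a factor of the metric entropy, it equals a version of the star number in which points carry mass. The upper and lower bounds agree on the abstention margin to within a factor arbitrarily close to one. For VC classes we deduce that abstention gives exponential savings if and only if they are possible in the realizable problem with a pool of the passive size $O(1/\varepsilon)$. This equivalence fails for pools of any larger order.

## 1. Introduction

An active learner sees a pool of unlabeled instances and pays only for the labels it asks for. If the labels come from a member of a known class $\mathcal F$, this can reduce the cost of error $\varepsilon$ from order $1/\varepsilon$ to a power of $\log(1/\varepsilon)$. Kääriäinen (2006) showed that such exponential savings disappear when the labels are arbitrary.

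Puchkin and Zhivotovskiy (2021) recovered them by letting the classifier answer $*$ at a price slightly below $1/2$. Write $R(f)=\Pr(f(X)\ne Y)$ for a binary $f$. The risk of Chow (1970) of a $\{0,1,*\}$-valued $g$ is
$$R^p(g)=\Pr\big(g(X)=1-Y\big)+\big(\tfrac12-p\big)\Pr\big(g(X)=*\big).$$
For every distribution of $(X,Y)$, their algorithm achieves
$$R^p(\widehat f)-\inf_{f\in\mathcal F}R(f)\le\varepsilon \tag{1}$$
with $\widetilde O\big(d\,\theta(\varepsilon/p)/p^2\big)$ labels. Here $d$ is the VC dimension and $\theta$ is the disagreement coefficient.

In the worst case over marginals, $\theta$ is bounded exactly when the star number is finite, and this is also the condition for exponential savings in the realizable problem (Hanneke and Yang, 2015). But already intervals and halfplanes have infinite star number. For most classes, then, savings depend on the marginal $\mu$ of $X$, which the learner observes for free. For a given marginal, the bound above leaves three issues open.

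1. (*Necessity*) A small disagreement coefficient is sufficient. What does a learner actually need?
2. (*The price*) The margin $p$ enters only polynomially. Can cheaper abstention turn a hard problem into an easy one?
3. (*The realizable problem*) Is agnostic learning with abstention still comparable to realizable learning?

All three are parts of one question.

> Given a class $\mathcal F$ and a marginal $\mu$, how many labels are needed to guarantee (1) for every conditional distribution of $Y$?

The next example shows that neither the disagreement coefficient nor the realizable label complexity gives the answer.

**Example 1.1.** The instance space consists of a cube $\{0,1\}^k$, carrying uniform measure of total mass $c$, and of $k$ further points $1,\dots,k$ of mass $c/10$ each. Thus $c\asymp1/k$. The classifier $f_j$ equals $x_j$ on the cube and $\mathbb 1[x=j]$ on the further points. Let $\varepsilon$ be a small constant multiple of $c$.

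The realizable problem takes $\lceil\log_2k\rceil$ labels, while the disagreement coefficient is of order $k$. By the calculation in Appendix E, a polylogarithmic number of labels suffices for (1) if abstention costs $0.39$, and $\Omega(k)$ labels are necessary if it costs $0.41$.

In this example each classifier departs from the zero function on a private set of mass about $c/10$ and on a shared set of mass about $c/2$. The transition occurs when $2p$ equals the ratio of these masses. We prove that this is the general rule. Let $\mathbf s(p,\varepsilon)$ be the largest number of classifiers in $\mathcal F$ that depart from a common center so that, for each of them,
$$\text{private mass}\;>\;2p\cdot\text{shared mass}+\varepsilon ,$$
and put
$$\Gamma(p,\varepsilon)=\sup_{p\le q\le1/2}\Big(\frac qp\Big)^2\,\mathbf s\Big(q,\frac{q\varepsilon}{p}\Big). \tag{2}$$

**Theorem 1.2 (A simplified statement).** *For every nontrivial pair $(\mathcal F,\mu)$, the optimal number of labels for (1), at confidence $1-\delta$, lies between*
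$$\Omega\big(\Gamma(p,\varepsilon)\log(1/\delta)\big)\qquad\text{and}\qquad\widetilde O\big(\Gamma(p,\varepsilon)\,(d+\log(1/\delta))\big),$$
*after changing $p$ and $\varepsilon$ by factors arbitrarily close to one. The lower bound holds for learners that know $\mu$. The algorithm attaining the upper bound does not know it.*

The formal version, Theorem 3.1, also covers classes of infinite VC dimension. The precision in $p$ matters: by Example 1.1, losing a constant factor in $p$ can change the number of labels exponentially.

Our second result identifies the realizable problem to which abstention corresponds.

**Theorem 1.3 (An informal statement).** *Fix a VC class and a marginal. Abstention gives exponential savings at one price in $(0,1/2)$ if and only if it gives them at all such prices. This happens if and only if the realizable problem can be solved with polylogarithmically many labels chosen from a pool of $O(1/\varepsilon)$ instances.*

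This is Theorem 4.1. It becomes false if the pool is enlarged by any unbounded factor, or if the VC dimension is infinite.

### 1.1 Our contributions

- Section 3 gives the upper and lower bounds for every class and marginal. The algorithm is a form of query by committee in which the gain from abstaining pays for the region that is never queried.
- Section 3.2 shows that the upper bound implies the one of Puchkin and Zhivotovskiy up to logarithms. For homogeneous halfspaces under isotropic log-concave marginals, it lowers the dependence on the dimension from $d^{3/2}$ to $d$.
- Section 4 proves the equivalence with realizable learning from small pools. It also shows that, beyond VC classes, every number in $(0,1/2)$ occurs as a critical price.

### 1.2 Related work

Fast rates for (1) in passive learning are due to Bousquet and Zhivotovskiy (2021), and their online analogue to Neu and Zhivotovskiy (2020). Jiang (2026) determines the passive minimax risk for Chow's loss in the realizable case. In active learning, Zhu and Nowak (2022a,b) obtain exponential savings with abstention when a given class of regression functions contains or approximates $\Pr(Y=1\mid X)$. Shekhar, Ghavamzadeh and Javidi (2019) work under smoothness assumptions. The lower bounds previously applied to (1), such as that of Raginsky and Rakhlin (2011), concern specially chosen classes or marginals.

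**Relations to Puchkin and Zhivotovskiy (2021).** We keep their model. We also use their observation that a classifier with a reject option can strictly outperform members of $\mathcal F$, so that the best member need not be located. Their algorithm queries the whole disagreement region and returns the midpoint of two classifiers. We replace both steps.

**Relations to bounds for a fixed marginal.** The splitting index of Dasgupta (2005) describes the realizable problem up to a factor of $d$ and logarithms. Theorem 3.1 plays this role for (1). The closest work in technique is that of Price and Zhou (2023). Without abstention, they compete with the best algorithm for $(\mathcal F,\mu)$ up to an entropy factor and constant changes in the parameters, provided that $\varepsilon$ is at least a large constant times the optimal risk. From them we take the idea of running multiplicative weights, querying where the minority vote is large, and deriving a lower bound when this fails. In our problem the optimal risk is unrestricted.

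**Relations to confidence-rated predictors.** Zhang and Chaudhuri (2014) improve on the disagreement coefficient by querying only part of the disagreement region. Their coefficient gives an upper bound on $\mathbf s$ (Appendix C). Hanneke (2016) bounds the doubling dimension in terms of that coefficient, and our Lemma D.1 is a related covering argument.

**Relations to work on the pool size.** Dasgupta (2005) showed that additional unlabeled data can reduce the number of labels in the realizable case. For halfspaces, this tradeoff is studied by Diakonikolas, Kane and Ma (2024) and Sharma (2026). Theorem 4.1 says which of these savings survive arbitrary labels.

**Borrowed tools.** Our algorithm combines query by committee (Freund et al., 1997), importance weighting (Beygelzimer, Dasgupta and Langford, 2009), the variance bonus of Exp3.P (Auer et al., 2002), and the randomized abstention rule of Neu and Zhivotovskiy (2020).

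## 2. Notation and Setup

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. Integrals are with respect to $\mu$, and $\|\cdot\|$ is the $L_1(\mu)$ norm. The class $\mathcal F$ is nonempty and $\{0,1\}$-valued, and we make the usual measurability assumptions. A set is *$\xi$-separated* if its pairwise distances exceed $\xi$. Let $\mathcal N(\xi)$ be the largest size of a $\xi$-separated subset of $\mathcal F$.

The learner sees an infinite i.i.d. sequence $X_1,X_2,\dots$ from $\mu$ and requests labels one at a time. Let $\Lambda(p,\varepsilon,\delta)$ be the least $n$ for which some algorithm makes at most $n$ requests and satisfies (1) with probability at least $1-\delta$, for every conditional distribution of $Y$. This algorithm may be randomized and may depend on $\mathcal F$ and $\mu$.

A function of $\varepsilon\in(0,1)$ is *polylogarithmic* if it is at most $C\log^C(e/\varepsilon)$ for some $C$ independent of $\varepsilon$. Abstention gives *exponential savings at $p$* if $\Lambda(p,\cdot,1/8)$ is polylogarithmic.

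**Definition 2.1.** Let $f_1,\dots,f_k\in\mathcal F$, and let the *center* $f_0$ be any binary function, not necessarily in $\mathcal F$. Put
$$D_i=\{f_i\ne f_0\},\qquad U_i=D_i\setminus\bigcup_{j\ne i}D_j .$$
We call $U_i$ the *petal* of $f_i$. For $q,\varepsilon>0$, the family is a *$(q,\varepsilon)$-star* if
$$\mu(U_i)>2q\,\mu(D_i\setminus U_i)+\varepsilon\qquad\text{for all }i. \tag{3}$$
The *weighted star number* $\mathbf s(q,\varepsilon)$ is the largest size of such a star, or $1$ if there is none. The function $\Gamma$ is defined by (2).

Petals are disjoint, and $f_i\ne f_j$ on $U_i\cup U_j$ for $i\ne j$. A subfamily of a star is a star, and $\mathbf s$ is nonincreasing in both arguments. Since $\mathbf s(q,\varepsilon)\le1\vee\varepsilon^{-1}$, for $p\le1/2$ and $\varepsilon\le1$ we have
$$\mathbf s(p,\varepsilon)\vee\frac1{4p^2}\;\le\;\Gamma(p,\varepsilon)\;\le\;\frac{\mathbf s(p,\varepsilon)}{4p^2}\;\le\;\frac1{4p^2\varepsilon}. \tag{4}$$

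Grouping by petal mass splits a $(q,\varepsilon)$-star into at most $\lceil\log_2(1/\varepsilon)\rceil$ *layers*. Each layer has a number $w\in[\varepsilon,1)$ such that its members satisfy
$$w<\mu(U_i)\le2w,\qquad\mu(D_i\setminus U_i)<w/q,\qquad\|f_i-f_j\|>2w\quad(i\ne j). \tag{5}$$

Finally, we identify $*$ with $1/2$ and extend Chow's risk to $[0,1]$-valued functions by
$$R^p(g)=\mathbb E|g(X)-Y|-2p\int\min(g,1-g).$$
This is convex in $g$. For $z\in(0,1/2)$, let $g^z$ equal $0$ where $g<z$, $1$ where $g>1-z$, and $*$ elsewhere. If $z$ is uniform, then $g^z(x)=*$ with probability $2\min(g(x),1-g(x))$, and otherwise $g^z(x)$ is the label nearest to $g(x)$. Hence
$$\mathbb E_z R^p(g^z)=R^p(g). \tag{6}$$

## 3. Active learning with abstention under a fixed marginal

**Theorem 3.1.** *Fix $\gamma\in(0,1/2]$, $\varepsilon\in(0,1]$, $\delta\in(0,1/8]$ and $p>0$ with $(1+\gamma)p\le1/2$. Let $\Gamma=\Gamma(p,\varepsilon)$ and $L=\log\frac1{\gamma p\varepsilon}$. The following hold for every $\mathcal F$ and $\mu$.*

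*(i) Algorithm 3.3 gives*
$$\Lambda\big((1+\gamma)p,(1+\gamma)\varepsilon,\delta\big)\lesssim\frac{\Gamma L^3}{\gamma^4}\,\log\frac{\mathcal N(\gamma\varepsilon/8)}{\varepsilon\delta}.$$
*If $\mathcal F$ has finite VC dimension $d\ge1$, the last logarithm is $O(dL+\log(1/\delta))$ and the algorithm needs no knowledge of $\mu$.*

*(ii) If some two members of $\mathcal F$ are at distance greater than $2\varepsilon/(\gamma p)$, then*
$$\Lambda\big((1-\gamma)p,(1-\gamma)\varepsilon,\delta\big)\gtrsim\gamma^2\,\Gamma\log\frac1\delta+\log\mathcal N(4\varepsilon/\gamma).$$
*This remains true if the learner may request a fresh label at any point of the instance space.*

The proof is in Appendix B. For fixed $\gamma$, the two bounds differ only by powers of $L$ when $d$ is bounded, or when $\delta\le1/\mathcal N(\gamma\varepsilon/8)$. Taking $\gamma$ small and using (4) gives a criterion for arbitrary classes. (If all distances in $\mathcal F$ vanish, it is trivial.)

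**Corollary 3.2.** *Let $p_0\in[0,1/2)$. Abstention gives exponential savings at every $p\in(p_0,1/2)$ if and only if $\log\mathcal N(\cdot)$ is polylogarithmic and $\mathbf s(p,\cdot)$ is polylogarithmic for every $p\in(p_0,1/2)$.*

In this section and in Appendices A and B, we set $\sigma=\gamma/4$ and $p_+=(1+\gamma)p$.

> **Algorithm 3.3.**
>
> - Choose a $\sigma\varepsilon$-net $V_0\subseteq\mathcal F$ of size at most $\mathcal N(\sigma\varepsilon/2)$.
> - Let $J$ be the least nonnegative integer with $2^J\varepsilon/p\ge1$. Put $r_j=2^{J-j}\varepsilon/p$ and $\ell=\log\big(8(J+1)^2|V_0|/\delta\big)$.
> - **For** $j=0,\dots,J$, as long as $V_j\neq\varnothing$:
>   1. Run Algorithm 3.5 on $(V_j,r_j)$. Let $(\bar g_j,\bar m_j)$ be its output.
>   2. Set $V_{j+1}=\{f\in V_j:\|f-\bar m_j\|\le r_j/4\}$.
> - **Return** the classifier selected among the roundings $\bar g_j^{\,z}$ by Lemma B.1.

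Each iteration halves the bound on the diameter of the candidate set. The best classifier in $\mathcal F$ may well be discarded. This does no harm, because $\bar g_j$ already competes with everything discarded at iteration $j$. The algorithm never computes $\mathbf s$ or $\Gamma$.

### 3.1 Strategy of the proof and the committee algorithm

Let $\pi$ be a distribution on a finite set $V\subseteq\mathcal F$ of diameter at most $r$. Let $m$ be its majority vote, and let $u(x)=\pi\{f:f(x)\ne m(x)\}\le1/2$ be the weight of the minority. Two independent draws from $\pi$ disagree at $x$ with probability $2u(1-u)\ge u$. A classifier that disagrees with $m$ at $x$ disagrees there with at least half of $\pi$. Therefore
$$\int u\le r,\qquad\|f-m\|\le2r\quad\text{for all }f\in V. \tag{7}$$

We request labels only in a region $A=\{u>\tau\}$. Outside $A$, each classifier is treated as correct wherever it dissents from $m$. This can only favor the classifier we must compete with, and the average credit given away is $\int_{A^c}u$. Inside $A$, abstaining with probability $2u$ gains exactly $2p\int_Au$ over a random member of the committee. The next lemma shows that the gain pays for the credit once $\tau$ is of order $1/\Gamma$.

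**Lemma 3.4.** *Suppose that $\varepsilon\le pr$. For every $\tau>0$, with $\kappa=8\tau\Gamma/\sigma$,*
$$(1-\sigma)\int_{u\le\tau}u\;\le\;2p\int_{u>\tau}u+\varepsilon+10\,pr\min\{\kappa,\sqrt\kappa\}.$$

If this inequality failed, independent draws from a suitable part of the committee would form a star that is too large. The lower bound uses the same exchange rate. An adversary biases the labels toward the center just enough to make abstention useless, and this costs each member of the star $2p$ times its shared mass.

> **Algorithm 3.5 (Committee algorithm).**
>
> The input is a finite nonempty $V\subseteq\mathcal F$ of diameter at most $r$, where $r\ge\varepsilon/p$. Put $\alpha=\sigma pr/64$. **For** $t=1,2,\dots$:
>
> 1. Let $\pi_t(f)\propto\exp\big(\sum_{s<t}\lambda_sG_s(f)\big)$ on $V$, with majority vote $m_t$ and minority weight $u_t$. Write $D_t(f)=\{f\ne m_t\}$.
> 2. Let $\tau_t$ be the largest $\tau\in\{\frac12,\frac14,\dots\}$ such that
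> $$(1-\sigma)\int_{u_t\le\tau}u_t\le2p\int_{u_t>\tau}u_t+\varepsilon+\alpha. \tag{8}$$
> 3. Put $A_t=\{u_t>\tau_t\}$, $S_t=\int_{A_t}\sqrt{u_t}$, $K_t=S_t+r+pr/\sqrt{\tau_t}$ and $\lambda_t=\alpha/K_t^2$.
> 4. Draw $x_t$ with $\mu$-density $\mathbb 1_{A_t}\sqrt{u_t}/S_t$ and request its label $y_t$. Put
> $$Z_t(f)=\frac{S_t}{\sqrt{u_t(x_t)}}\Big(\mathbb 1[m_t(x_t)\ne y_t]-\mathbb 1[f(x_t)\ne y_t]\Big),\qquad v_t(f)=S_t\int_{A_t\cap D_t(f)}u_t^{-1/2}.$$
> If $S_t=0$, request nothing and put $Z_t=v_t=0$.
> 5. Set $G_t(f)=Z_t(f)+\lambda_tv_t(f)+\mu(D_t(f)\setminus A_t)+\sigma p\,\mu(D_t(f))$.
> 6. Let $g_t$ equal $\mathbb E_{f\sim\pi_t}f$ on $A_t$, and $m_t$ elsewhere.
>
> Stop at the first $T$ with $\sum_{t\le T}\lambda_t\ge\ell/\alpha$. **Return** the averages $\bar g$ of $(g_t)$ and $\bar m$ of $(m_t)$, with weights proportional to $\lambda_t$.

The four terms of $G_t$ are the estimated advantage over the majority on $A_t$, a variance bonus, the credit outside $A_t$, and a small reward for dissent. The last one produces the negative term below, which allows Algorithm 3.3 to shrink its candidate set.

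**Theorem 3.6.** *Let $\ell\ge1\vee\log|V|$. Algorithm 3.5 always requests $O(\Gamma L^2\ell/\sigma^4)$ labels, and $\|\bar g-f\|\le3r$ for all $f\in V$. With probability at least $1-(|V|+1)e^{-\ell}$, every $f\in V$ satisfies*
$$R^{p_+}(\bar g)-R(f)\le(1+2\sigma)\varepsilon+15\alpha-\sigma p\,\|f-\bar m\|. \tag{9}$$

Lemma 3.4 and Theorem 3.6 are proved in Appendix A.

### 3.2 Comparison with the disagreement coefficient

Let $\mathcal B(g,r)=\{f\in\mathcal F:\|f-g\|\le r\}$, and let $\mathrm{DIS}(V)$ be the set of points where two members of $V$ disagree. The disagreement coefficient is
$$\theta(\varepsilon)=1\vee\sup_{g\in\mathcal F,\ r\ge\varepsilon}\frac{\mu(\mathrm{DIS}(\mathcal B(g,r)))}r .$$

**Proposition 3.7.** *For every $\mathcal F$ and $\mu$,*
$$\Gamma(p,\varepsilon)\lesssim\frac{\theta(\varepsilon/p)}{p^2}\log\frac e\varepsilon.$$
*For homogeneous halfspaces in $\mathbb R^d$ and isotropic log-concave $\mu$, we have $\Gamma(p,\varepsilon)\lesssim p^{-2}\log(e/\varepsilon)$.*

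For these halfspaces Theorem 3.1 gives $\widetilde O(d/p^2)$ labels under arbitrary noise, where the disagreement coefficient gives $\widetilde O(d^{3/2}/p^2)$. In Example 1.1, at price $0.39$, the improvement is exponential.

**Remark 3.8.** At constant confidence, a factor of $d$ separates our two bounds. It cannot be removed from an upper bound in terms of $\Gamma$. For $p=1/4$ we always have $\Gamma\lesssim1/\varepsilon$, and (1) then solves the realizable problem with error $4\varepsilon$. Some realizable problems need order $d/\varepsilon$ labels, up to logarithms (Hanneke and Yang, 2015). Note also that Theorem 3.1 counts only labels, and does not bound unlabeled data or running time.

## 4. Exponential savings and the realizable problem

**Theorem 4.1.** *Let $\mathcal F$ have finite VC dimension and let $\mu$ be any marginal. The following are equivalent.*

*(a) Abstention gives exponential savings at some $p\in(0,1/2)$.*

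*(b) Abstention gives exponential savings at every $p\in(0,1/2)$.*

*(c) The function $\mathbf s(q,\cdot)$ is polylogarithmic for some $q>0$, or equivalently for every $q>0$.*

*(d) There are a constant $C$ and a learner, which may know $\mu$, with the following property. Given $\varepsilon$, it requests polylogarithmically many labels, all among the first $C/\varepsilon$ instances. Whenever $Y=f^*(X)$ with $f^*\in\mathcal F$, it returns a binary classifier of error at most $\varepsilon$ with probability at least $7/8$.*

The pool size matters because a learner with $C/\varepsilon$ instances is unlikely to meet a set of mass much smaller than $\varepsilon/C$. It therefore cannot use the shared part of a star if that part is tiny relative to the petals. So (d) rules out large stars for a large constant $q$. The main step of the proof, in Appendix D, shows that in a VC class this also rules out large stars for small $q$. The degree of the polylogarithm may grow in this step, depending on $d$ and the two values of $q$.

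The pool size in (d) cannot be relaxed. In particular, for a fixed marginal, exponential savings in the ordinary realizable problem do not imply exponential savings with abstention.

**Proposition 4.2.** *Let $\omega$ be a positive function with $\omega(\varepsilon)\to\infty$ as $\varepsilon\to0$. There are a class of VC dimension one and a marginal whose realizable problem is solved, with probability at least $7/8$, by $O(\log^2(e/\varepsilon))$ requests among the first $\omega(\varepsilon)/\varepsilon$ instances, but for which abstention gives exponential savings at no $p\in(0,1/2)$.*

The VC assumption cannot be relaxed to logarithmic metric entropy either.

**Proposition 4.3.** *For every $p^*\in(0,1/2)$ there are $\mathcal F$ and $\mu$ with $\mathcal N(\varepsilon)=O(1/\varepsilon)$ such that abstention gives exponential savings at every $p\in(p^*,1/2)$, while for every $p\in(0,p^*)$,*
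$$\Lambda(p,\varepsilon,1/8)=\Omega\Big(\frac1{\varepsilon\log^2(1/\varepsilon)}\Big)\qquad\text{as }\varepsilon\to0 .$$

Both constructions are in Appendix E.

## References

- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
- A. Beygelzimer, S. Dasgupta and J. Langford (2009). Importance weighted active learning. *ICML*.
- A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth (1989). Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*.
- O. Bousquet and N. Zhivotovskiy (2021). Fast classification rates without standard margin assumptions. *Information and Inference*.
- C. K. Chow (1970). On optimum recognition error and reject tradeoff. *IEEE Trans. Inform. Theory*.
- S. Dasgupta (2005). Coarse sample complexity bounds for active learning. *NIPS*.
- I. Diakonikolas, D. Kane and M. Ma (2024). Active learning of general halfspaces: label queries vs membership queries. *NeurIPS*.
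- Y. Freund, H. S. Seung, E. Shamir and N. Tishby (1997). Selective sampling using the query by committee algorithm. *Machine Learning*.
- S. Hanneke (2016). Refined error bounds for several learning algorithms. *JMLR*.
- S. Hanneke and L. Yang (2015). Minimax analysis of active learning. *JMLR*.
- D. Haussler (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*.
- D. Haussler, N. Littlestone and M. Warmuth (1994). Predicting $\{0,1\}$-functions on randomly drawn points. *Inform. and Comput.*
- Y. Jiang (2026). Answer or abstain: the sample cost of a confidence threshold. arXiv:2611.40653.
- M. Kääriäinen (2006). Active learning in the non-realizable case. *ALT*.
- S. Kulkarni, S. Mitter and J. Tsitsiklis (1993). Active learning using arbitrary binary valued queries. *Machine Learning*.
- P. Massart (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*
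- G. Neu and N. Zhivotovskiy (2020). Fast rates for online prediction with abstention. *COLT*.
- E. Price and Y. Zhou (2023). A competitive algorithm for agnostic active learning. *NeurIPS*. arXiv:2310.18786.
- N. Puchkin and N. Zhivotovskiy (2021). Exponential savings in agnostic active learning through abstention. *COLT*. arXiv:2102.00451.
- M. Raginsky and A. Rakhlin (2011). Lower bounds for passive and active learning. *NIPS*.
- D. Sharma (2026). When can unlabeled data pools replace membership queries? arXiv:2610.41001.
- S. Shekhar, M. Ghavamzadeh and T. Javidi (2019). Active learning for binary classification with abstention. arXiv:1906.00303.
- C. Zhang and K. Chaudhuri (2014). Beyond disagreement-based agnostic active learning. *NIPS*. arXiv:1407.2657.
- Y. Zhu and R. Nowak (2022a). Efficient active learning with abstention. *NeurIPS*. arXiv:2204.00043.
- Y. Zhu and R. Nowak (2022b). Active learning with neural networks: insights from nonparametric statistics. *NeurIPS*. arXiv:2210.08367.

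## Appendix A. Proof of Lemma 3.4 and Theorem 3.6

Lemma F.1 and the standard facts (F1)–(F5) are collected in Appendix F.

**Proof of Lemma 3.4.** Let $B=\{u\le\tau\}$, and put
$$a(f)=\mu(\{f\ne m\}\setminus B),\qquad b(f)=\mu(\{f\ne m\}\cap B).$$
Then $\mathbb E_\pi a=\int_{u>\tau}u$ and $\mathbb E_\pi b=\int_{u\le\tau}u$.

For $y\in[1,1/(2p)]$, let $w_y$ be the $\pi$-probability of the event $(1-\sigma)b>y(2pa+\varepsilon)$. Suppose $w_y>0$ and condition $\pi$ on this event. At each point of $B$, the conditional probability of disagreeing with $m$ is at most $\tau/w_y$. Lemma F.1, with $q=yp\le1/2$, gives
$$\frac\Gamma{y^2}\ge\mathbf s(yp,y\varepsilon)\ge\frac{\sigma w_y}{8\tau}.$$
So $w_y\le\kappa/y^2$ in all cases.

Let $W=(1-\sigma)b-2pa-\varepsilon$ and $\rho=5pr$. By (7), $2pa+\varepsilon\le\rho$ and $W\le2r$. If $W>y\rho$ for some $y>0$, then $y<1/(2p)$ and $(1-\sigma)b>(1\vee y)(2pa+\varepsilon)$. Therefore
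$$\mathbb E_\pi W\le\rho\int_0^\infty\min\Big\{1,\frac\kappa{(1\vee y)^2}\Big\}\,dy\le2\rho\min\{\kappa,\sqrt\kappa\}.\qquad\square$$

**Proof of Theorem 3.6.** By (7), $\|g_t-m_t\|\le r$ and $\|m_t-f\|\le2r$. Hence $\|\bar g-f\|\le3r$ for $f\in V$.

**Step 1. The number of labels.** By Lemma 3.4, inequality (8) holds whenever $10pr\kappa\le\alpha$, that is, whenever $\tau\le\sigma^2/(5120\,\Gamma)$. So $\tau_t$ exists and
$$\tau_t\ge\frac{\sigma^2}{10240\,\Gamma}.$$
By (4), $\log(1/\tau_t)\lesssim L$.

Lemma 3.4 and (7) also give, for every $\tau>0$,
$$\int_{u_t\le\tau}u_t\lesssim pr\big(1+\sqrt{\tau\Gamma/\sigma}\big).$$
Split $A_t$ into the sets $\{\tau/2<u_t\le\tau\}$ for dyadic $\tau\in[2\tau_t,1/2]$. On such a set, $\sqrt{u_t}\le u_t\sqrt{2/\tau}$. Thus
$$S_t\lesssim pr\sum_\tau\big(\tau^{-1/2}+\sqrt{\Gamma/\sigma}\big)\lesssim\frac{prL\sqrt\Gamma}\sigma .$$
Since $r\le2pr\sqrt\Gamma$ by (4), the same bound holds for $K_t$. The stopping rule now gives
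$$T\le1+\frac{\ell\,\sup_tK_t^2}{\alpha^2}\lesssim\frac{\Gamma L^2\ell}{\sigma^4}.$$

**Step 2. Moments of the scores.** Let $\mathbb E_t$ denote expectation given the rounds before $t$, and put $\xi_t(x)=2\Pr(Y\ne m_t(x)\mid X=x)-1\in[-1,1]$. By construction,
$$\mathbb E_tZ_t(f)=\int_{A_t\cap D_t(f)}\xi_t,\qquad\mathbb E_tZ_t(f)^2=v_t(f),\qquad\mathbb E_{f\sim\pi_t}v_t(f)=S_t^2 .$$
Since $S_t\le K_t$ and $K_t\sqrt{\tau_t}\ge pr$,
$$\lambda_t|Z_t(f)|\le\lambda_tS_t/\sqrt{\tau_t}\le\alpha/(pr)=\sigma/64.$$
Together with (7), this gives $\lambda_tv_t(f)\le\sigma r/32$, and so $0\le G_t(f)-Z_t(f)\le3r$. As $\lambda_tr\le\alpha/r\le\sigma/64$, we get $\lambda_t|G_t(f)|\le1$. Minkowski's inequality gives
$$\lambda_t\,\mathbb E_t\mathbb E_{\pi_t}G_t^2\le\lambda_t(S_t+3r)^2\le9\alpha. \tag{10}$$
Below we use $e^x\le1+x+x^2$ for $|x|\le1$.

**Step 3. A lower bound on each total score.** Fix $f\in V$. By Step 2,
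$$\exp\Big(\sum_{s\le t}\lambda_s\big(\mathbb E_sZ_s(f)-Z_s(f)-\lambda_sv_s(f)\big)\Big)$$
is a supermartingale starting at $1$. Moreover,
$$\mathbb E_tZ_t(f)+\mu(D_t(f)\setminus A_t)\ge\int_{D_t(f)}\xi_t=R(m_t)-R(f).$$
By (F5), with probability at least $1-e^{-\ell}$,
$$\sum_{t\le T}\lambda_tG_t(f)\ge\sum_{t\le T}\lambda_t\big(R(m_t)-R(f)+\sigma p\|f-m_t\|\big)-\ell. \tag{11}$$

**Step 4. An upper bound on all total scores.** On $A_t$ we have $|g_t-m_t|=\min(g_t,1-g_t)=u_t$. Hence
$$R(m_t)-R^{p_+}(g_t)=\int_{A_t}u_t\xi_t+2p_+\int_{A_t}u_t .$$
Averaging the definition of $G_t$ gives
$$\mathbb E_t\mathbb E_{\pi_t}G_t=\int_{A_t}u_t\xi_t+\lambda_tS_t^2+(1+\sigma p)\int_{A_t^c}u_t+\sigma p\int_{A_t}u_t .$$
We bound the integral over $A_t^c$ by (8) and use
$$\lambda_tS_t^2\le\alpha,\qquad\frac{1+\sigma p}{1-\sigma}\le1+2\sigma,\qquad2p(1+2\sigma)+\sigma p\le2p_+ .$$
The result is
$$\mathbb E_t\mathbb E_{\pi_t}G_t\le R(m_t)-R^{p_+}(g_t)+(1+2\sigma)\varepsilon+3\alpha .$$

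Put $c_t=R(m_t)-R^{p_+}(g_t)+(1+2\sigma)\varepsilon+12\alpha$ and
$$\Phi_t=\frac1{|V|}\sum_{f\in V}\exp\Big(\sum_{s\le t}\lambda_sG_s(f)\Big).$$
By the last bound and (10),
$$\mathbb E_t\big[\Phi_t/\Phi_{t-1}\big]=\mathbb E_t\mathbb E_{\pi_t}e^{\lambda_tG_t}\le e^{\lambda_tc_t}.$$
So $\Phi_t\exp(-\sum_{s\le t}\lambda_sc_s)$ is a supermartingale starting at $1$. By (F5), with probability at least $1-e^{-\ell}$, every $f\in V$ satisfies
$$\sum_{t\le T}\lambda_tG_t(f)\le\log|V|+\log\Phi_T\le2\ell+\sum_{t\le T}\lambda_tc_t. \tag{12}$$

**Step 5. Conclusion.** Combine (11) and (12) by a union bound. The terms $R(m_t)$ cancel. Divide by $\sum_{t\le T}\lambda_t\ge\ell/\alpha$ and use the convexity of $R^{p_+}$ and of the norm. This gives (9). $\square$

## Appendix B. Proof of Theorem 3.1

### B.1 The upper bound

We first describe the selection step, in the notation of Algorithm 3.3.

**Lemma B.1.** *Let $J'\le J$. Let $\bar g_0,\dots,\bar g_{J'}$ be $[0,1]$-valued functions with finitely many values, and let $f_\circ$ be a given binary function with $\|\bar g_j-f_\circ\|\le3r_j$ for all $j$. With $O\big((J+1)^2\ell/(\sigma p)^2\big)$ labels, one can select $\widehat f$ among the classifiers $\bar g_j^{\,z}$ so that, with probability at least $1-2(J+1)^2e^{-\ell}$,*
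$$R^{p_+}(\widehat f)\le R^{p_+}(\bar g_j)+\sigma pr_j/64\qquad\text{for all }j\le J'.$$

*Proof.* Put $\eta=\sigma p/1664$, $w_j=|\bar g_j-f_\circ|$ and
$$E_{j,z}=\{\bar g_j^{\,z}\ne f_\circ\}=\{w_j\ge z\}.$$
For fixed $j$, these sets form a finite chain. For $0\le k\le j$, let $H_{j,k}$ be the largest one of mass at most $2^kr_j$, or the empty set if there is none. If $\mu(H_{j,k})>0$, request the labels of $\lceil32\ell/\eta^2\rceil$ independent points from $\mu(\cdot\mid H_{j,k})$.

The loss of $\bar g_j^{\,z}$ minus the loss of $f_\circ$ vanishes outside $E_{j,z}$. Consider the real variable $w_j(X)+2\cdot\mathbb 1[f_\circ(X)\ne Y]$. As a function of this variable, the loss difference is a linear combination of the indicators of four intervals, with coefficients in $[-1,1]$. By (F4), with the stated probability, its empirical mean on each sample is within $\eta$ of its conditional expectation, simultaneously for all $z$.

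Given $(j,z)$, take the least $k\ge0$ with $\mu(E_{j,z})\le2^kr_j$. We have $k\le j$, because $2^jr_j\ge1$. Then $E_{j,z}\subseteq H_{j,k}$. Multiply the empirical mean by $\mu(H_{j,k})$, taking zero if that mass is zero. This estimates $R^{p_+}(\bar g_j^{\,z})-R(f_\circ)$ with error at most
$$\eta2^kr_j\le e_{j,z}:=\eta\big(r_j+2\mu(E_{j,z})\big).$$
Let $\widehat f$ minimize the estimate plus $e_{j,z}$ over the finitely many distinct candidates. Then $R^{p_+}(\widehat f)\le R^{p_+}(\bar g_j^{\,z})+2e_{j,z}$ for all $j$ and $z$.

Average over a uniform $z\in(0,1/2)$. We have $\mathbb E_z\mu(E_{j,z})\le2\|w_j\|\le6r_j$. By (6), the right side averages to at most $R^{p_+}(\bar g_j)+26\eta r_j$, as required. $\square$

**Proof of Theorem 3.1(i).** We may assume that $\mathcal N(\sigma\varepsilon/2)$ is finite.

**Step 0. Access to the marginal.** If $\mu$ is known, let $V_0$ be a maximal $\sigma\varepsilon/2$-separated subset of $\mathcal F$.

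If $\mu$ is unknown and $d<\infty$, choose one classifier for each labeling that $\mathcal F$ induces on a long enough initial segment of the pool. By (F2), these form a $\sigma\varepsilon/2$-net with probability at least $1-\delta/2$. They cut the instance space into finitely many cells, whose masses the rest of the pool determines almost surely. Let $V_0$ be a maximal $\sigma\varepsilon/2$-separated subset of this net. Its size is bounded by (F1).

All functions computed afterwards are constant on the cells. The algorithm can therefore evaluate its integrals, and can draw its query points by rejection sampling along the pool.

**Step 1. The good event.** By induction, $V_j$ has diameter at most $r_j$. Also $r_j\ge\varepsilon/p$, so Theorem 3.6 applies at each iteration, conditionally on the earlier ones. Let $f_\circ$ be any member of the last set on which Algorithm 3.5 was run. The sets $V_j$ are nested, so $\|\bar g_j-f_\circ\|\le3r_j$ and Lemma B.1 applies. The total failure probability is at most
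$$\frac\delta2+(J+1)(|V_0|+1)e^{-\ell}+2(J+1)^2e^{-\ell}\le\delta .$$

**Step 2. The excess risk.** Fix $f\in V_0$, and let $j\le J$ be the largest index with $f\in V_j$. By (9) and Lemma B.1,
$$R^{p_+}(\widehat f)-R(f)\le(1+2\sigma)\varepsilon+\sigma p\Big(\frac{r_j}4-\|f-\bar m_j\|\Big).$$
If $j<J$, then $f\notin V_{j+1}$ and the last term is negative. If $j=J$, it is at most $\sigma\varepsilon/4$. Passing from $V_0$ to $\mathcal F$ adds at most $\sigma\varepsilon$. The excess risk is thus at most $(1+4\sigma)\varepsilon=(1+\gamma)\varepsilon$.

**Step 3. The number of labels.** There are at most $J+1\lesssim L$ iterations, each using $O(\Gamma L^2\ell/\sigma^4)$ labels. By (4), the selection step uses $O(\Gamma L^2\ell/\sigma^2)$ labels. Finally, $\ell\lesssim\log\big(\mathcal N(\gamma\varepsilon/8)/(\varepsilon\delta)\big)$. $\square$

### B.2 The lower bound

**Proof of Theorem 3.1(ii).** Put $p_-=(1-\gamma)p$. Consider an algorithm that makes at most $n$ requests and *succeeds* with probability at least $1-\delta$ under every conditional distribution. Here success means that its excess $R^{p_-}$-risk is at most $(1-\gamma)\varepsilon$.

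**Step 0. Preliminaries.** Given a binary $f_0$, we describe the labels by a bias $\beta$, with $\Pr(Y=f_0(x)\mid X=x)=(1+\beta(x))/2$. For every $\{0,1,*\}$-valued $g$,
$$R^{p_-}(g)-R(f_0)=\int_{g=1-f_0}\beta+\int_{g=*}\Big(\frac\beta2-p_-\Big). \tag{13}$$

The Kullback–Leibler divergence from a label of bias $\beta$ to one of bias $\beta'\in(-1,1)$ is at most $(\beta-\beta')^2/(1-\beta'^2)$. By the chain rule, the divergence between the laws of two runs is the expected sum of these divergences over the requests, under the first law.

If $P(E)\le1/4$ and $Q(E)\ge1-\delta$ for an event $E$, then data processing and $\delta\le1/8$ give
$$\mathrm{KL}(P\|Q)\ge\tfrac34\log\tfrac1\delta-\log2\ge\tfrac13\log\tfrac1\delta. \tag{14}$$

**Step 1. Large stars.** Fix $q\in[p,1/2]$ and put $h=p/q\in[2p,1]$. Suppose that $k=\mathbf s(q,\varepsilon/h)\ge24/\gamma$, and take a star of this size with center $f_0$.

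Under $P_0$, the bias is $h$ on all petals and $2p_-$ elsewhere. Under $P_i$, it is changed to $-(1-\gamma)h$ on $U_i$. The set $D_i\setminus U_i$ meets no petal. So under $P_i$, by (13) and (3),
$$R(f_i)-R(f_0)=(1-\gamma)h\big(2q\,\mu(D_i\setminus U_i)-\mu(U_i)\big)<-(1-\gamma)\varepsilon .$$
Success under $P_i$ therefore requires $R^{p_-}(\widehat f)<R(f_0)$.

Let $w_j=\mu(U_j\cap\{\widehat f\ne f_0\})$. Since $p\le h/2$, both integrands in (13) under $P_i$ are at least $\gamma h/2$ on $U_j$ for $j\ne i$. They are at least $-h$ on $U_i$, and nonnegative off the petals. So success under $P_i$ implies the event
$$E_i=\Big\{w_i>\frac\gamma2\sum_{j\ne i}w_j\Big\}=\Big\{w_i>\frac\gamma{2+\gamma}\sum_{j}w_j\Big\}.$$
At most $3/\gamma$ of these events can occur together. Hence $\sum_iP_0(E_i)\le k/8$, and at least $k/2$ indices satisfy $P_0(E_i)\le1/4$.

The petals are disjoint, so for one of these indices the expected number of requests in $U_i$ under $P_0$ is at most $2n/k$. Each such request contributes at most $4h^2/\gamma$ to $\mathrm{KL}(P_0\|P_i)$, and other requests contribute nothing. By (14),
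$$n\ge\frac\gamma{24}\Big(\frac qp\Big)^2k\log\frac1\delta .$$

**Step 2. Small stars.** Take $f,f'\in\mathcal F$ with $\|f-f'\|>2\varepsilon/(\gamma p)$, and put $f_0=f$. Under $P_\pm$, the bias is $\pm(2-\gamma)p$ on $\{f\ne f'\}$ and $1$ elsewhere.

Add the excess risk of a classifier $g$ over $f$ under $P_+$ to its excess risk over $f'$ under $P_-$. A point of $\{f\ne f'\}$ contributes $(2-\gamma)p$ if $g$ predicts there, and $\gamma p$ if it abstains. Other points contribute nonnegatively. The sum exceeds $2\varepsilon$, so no output succeeds under both laws.

Each request contributes at most $32p^2/\gamma$ to $\mathrm{KL}(P_+\|P_-)$. By (14), $n\ge\gamma\log(1/\delta)/(96p^2)$. If $\mathbf s(q,q\varepsilon/p)<24/\gamma$, then $(q/p)^2\,\mathbf s(q,q\varepsilon/p)\le6/(\gamma p^2)$. Together with Step 1, this gives
$$n\ge\frac{\gamma^2}{576}\,\Gamma\log\frac1\delta .$$

**Step 3. Entropy.** We use the counting argument of Kulkarni, Mitter and Tsitsiklis (1993). Let $Y=f(X)$, where $f$ ranges over a finite $4\varepsilon/\gamma$-separated set of size $M$. Since $1/2-p_-\ge\gamma/2$, success implies $\mu(\widehat f\ne f)\le2\varepsilon/\gamma$. So each output succeeds for at most one target. For a fixed pool and fixed internal randomness there are at most $2^n$ outputs. Hence $2^n\ge(1-\delta)M$, which gives $n\gtrsim\log\mathcal N(4\varepsilon/\gamma)$. $\square$

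## Appendix C. Proof of Proposition 3.7

Following Zhang and Chaudhuri (2014), consider randomized $\{0,1,*\}$-valued predictors that, for each $f\in\mathcal B(g,r)$, output $1-f(X)$ with probability at most $\eta$. Let $\phi(r,\eta)$ be the infimum of their abstention probabilities, maximized over $g\in\mathcal F$. Abstaining on the disagreement region shows that $\phi(r,\eta)\le r\theta(r)$. For homogeneous halfspaces under isotropic log-concave marginals, Zhang and Chaudhuri prove that $\phi(r,\eta)\lesssim r\log(r/\eta)$. We use this only for $\eta\le r/32$.

Let $q\le1/2$, and consider a layer with $k\ge2$ members of a $(q,q\varepsilon/p)$-star. By (5), it lies in a ball of radius $4w/q\ge\varepsilon/p$ around any of its members. Take a predictor for this ball with $\eta=w/4$.

On each petal of the layer, two fixed members disagree everywhere, so every prediction contradicts one of them. The probability of falling in that petal and abstaining is therefore at least $w-2\eta=w/2$. Summing over the petals,
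$$k\le\frac2w\,\phi\Big(\frac{4w}q,\frac w4\Big).$$
This is at most $8\theta(\varepsilon/p)/q$ in general, and $O(q^{-1}\log(16/q))$ for the halfspaces above. Sum over the layers, multiply by $(q/p)^2$, and use that $q\log(16/q)$ is bounded. $\square$

## Appendix D. Proof of Theorem 4.1

We may assume $d\ge1$. For $\zeta\in(0,1)$, let $\mathcal M(r,\zeta)$ be the largest size of a $\zeta r$-separated subset of $\mathcal F$ that lies within distance $r$ of some binary function.

**Lemma D.1.** *There is an absolute constant $C$ such that, for all $q\ge1$, $r>0$ and $\zeta\in(0,1)$,*
$$\mathcal M(r,\zeta)\le\big(2q\,\mathbf s(q,\zeta r/8)\big)^{Cdq\log(2/\zeta)}.$$

*Proof.* Put $s=\mathbf s(q,\zeta r/8)$, $c=1/(32q)$ and $\tau=1/(50qs)$. Suppose that a finite nonempty $V\subseteq\mathcal F$ lies within distance $\rho\ge\zeta r/2$ of a binary function $m$. We claim that a fraction at least $\frac12(c\tau/30)^d$ of $V$ lies within distance $(1-c)\rho$ of another binary function.

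Let $u(x)$ be the fraction of $V$ that disagrees with $m$ at $x$, and let $B=\{u\le\tau\}$. By Markov's inequality, $\mu(B^c)\le\rho/\tau$. Define $a(f)$ and $b(f)$ as in Lemma F.1, and call $f$ *bad* if $b(f)>(1-2c)\rho$. A bad $f$ has $a(f)<2c\rho$, and therefore
$$\tfrac12b(f)>\tfrac{15}{32}\rho>2q\,a(f)+\tfrac\rho4\ge2q\,a(f)+\tfrac{\zeta r}8 .$$

Suppose that at least half of $V$ is bad. Apply Lemma F.1 to the uniform distribution on the bad classifiers, with $\sigma=1/2$ and with $2\tau$ in place of $\tau$. It gives $s\ge1/(48q\tau)>s$, a contradiction. So at least half of $V$ is not bad.

By (F1) applied to $\mu(\cdot\mid B^c)$, there are at most $(30/(c\tau))^d$ binary functions such that each $f\in\mathcal F$ differs from one of them on a part of $B^c$ of mass at most $c\rho$. (If $\mu(B^c)=0$, one function suffices.) One of these functions serves at least $\frac12(c\tau/30)^d|V|$ classifiers that are not bad. Let $m'$ equal this function on $B^c$ and equal $m$ on $B$. Those classifiers are within $c\rho+(1-2c)\rho$ of $m'$, which proves the claim.

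Now start from a $\zeta r$-separated set with $\rho=r$, and apply the claim until $\rho<\zeta r/2$. This takes $O(q\log(2/\zeta))$ steps, each retaining a fraction $(2qs)^{-O(d)}$. At the end, separation leaves only one classifier. $\square$

We add an auxiliary condition:

*(e) For every $\zeta\in(0,1)$, the function $\varepsilon\mapsto\sup_{r\ge\varepsilon}\mathcal M(r,\zeta)$ is polylogarithmic.*

**Step 1. Both forms of (c) are equivalent to (e).** If $\mathbf s(q,\cdot)$ is polylogarithmic for some $q$, then so is $\mathbf s(q\vee1,\cdot)$, and Lemma D.1 gives (e).

Conversely, assume (e) and fix any $q>0$. By (5), a layer of a $(q,\varepsilon)$-star lies within $r=2w+w/q\ge\varepsilon$ of its center. It is $\zeta r$-separated for $\zeta=2q/(1+2q)$. Summing over the layers shows that $\mathbf s(q,\cdot)$ is polylogarithmic.

**Step 2. (a), (b) and (c) are equivalent.** Condition (c), for every $q$, implies (b) by Corollary 3.2 and (F1). Clearly (b) implies (a).

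Savings at $p$ imply savings at every larger margin, since $R^p$ is nonincreasing in $p$. So (a) implies (c), for some $q$, by Corollary 3.2.

**Step 3. (d) implies (c).** Let $n(\cdot)$ be the label budget of the learner in (d). We may enforce this budget and the pool restriction on all inputs, including nonrealizable ones.

Put $q=8C$, and take a layer with $k$ members of a $(q,\varepsilon)$-star. Run the learner at accuracy $w$, with labels given by the center $f_0$, and let $P_0$ be the law of this run. With the same pool and randomness, the run with target $f_i$ is identical unless one of two things happens:

- the first $C/w$ instances meet $D_i\setminus U_i$, which has probability at most $C/q=1/8$ by (5);
- the run with $f_0$ makes a request in $U_i$.

It follows that
$$\tfrac78\le P_0\big(\|\widehat f-f_i\|\le w\big)+\tfrac18+P_0(\text{some request lies in }U_i).$$
By (5), the output is within $w$ of at most one member of the layer. The petals are disjoint. Summing over $i$ gives $3k/4\le1+n(w)$. Since $w\ge\varepsilon$, summing over the layers proves (c).

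**Step 4. (e) implies (d).** Put
$$\zeta=\frac1{1200d},\qquad M=\sup_{r\ge\varepsilon}\mathcal M(r,\zeta),\qquad J=\lceil\log_2(1/\varepsilon)\rceil,\qquad r_j=2^{-j}.$$
Starting from $m_0\equiv0$, we construct binary functions $m_j$ that should satisfy $\|m_j-f^*\|\le r_j$.

At stage $j<J$, take a maximal $\zeta r_j$-separated subset of $\{f\in\mathcal F:\|f-m_j\|\le r_j\}$. Let $H$ be the set where some member of this subset differs from $m_j$. Always $\mu(H)\le Mr_j$. If $\|m_j-f^*\|\le r_j$, then maximality gives
$$\mu(\{f^*\ne m_j\}\setminus H)\le\zeta r_j .$$

A *trial* takes the next $120d/r_j$ instances. It requests the labels of those in $H$, labels the others by $m_j$, and applies the predictor (F3). If $\|m_j-f^*\|\le r_j$, some label is wrong with probability at most $1/10$. With correct labels, the error exceeds $r_j/6$ with probability at most $1/10$, by Markov's inequality. So a trial has error at most $r_j/6$ with probability at least $4/5$.

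Run $20(J-j)$ trials. Let $m_{j+1}$ be an output within $r_j/3$ of more than half of the outputs, or any output if there is none. By Hoeffding's inequality, more than half of the trials have error at most $r_j/6$, except with probability $e^{-3.6(J-j)}$. In that case such an output exists, and
$$\|m_{j+1}-f^*\|\le r_j/3+r_j/6=r_{j+1}.$$
Summing over the stages, $\|m_J-f^*\|\le\varepsilon$ except with probability $0.03$.

The number of instances used is
$$\sum_{j<J}2400\,d\,(J-j)2^j\le9600\,d/\varepsilon .$$
The expected number of requests is at most $2400\,dMJ^2$. Stopping at twelve times this number adds at most $1/12$ to the failure probability, and $0.03+1/12<1/8$. $\square$

## Appendix E. Proof of Proposition 4.2 and Proposition 4.3

**Proof of Proposition 4.2.** For each $i\ge1$, take a complete $b_i$-ary tree of depth $3i$. Its non-root nodes are instances, each of mass $w_i=2^{-b_i}$. Choose integers $2\le b_1<b_2<\cdots$ so large that
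$$2b_i^{3i}w_i\le2^{-i},\qquad3i\le2^{b_i/2},\qquad\omega(\varepsilon)\ge1+3i\log(24i)\quad\text{for all }\varepsilon<3iw_i .$$
Put the remaining mass on one further point. Let $\mathcal F$ consist of the indicators of root-to-leaf paths in all the trees. If two nodes lie on a common path, every path through the deeper one contains the other. So the VC dimension is one.

Given $\varepsilon$, call tree $i$ *relevant* if $3iw_i>\varepsilon$. A relevant tree has $i\le b_i\le2\log_2(1/\varepsilon)$. The learner requests one label for each depth-one node of a relevant tree that occurs in its pool. Whenever it finds a positive node, it does the same for that node's children. It returns the indicator of the positive nodes found. This takes $O(\log^2(e/\varepsilon))$ labels.

If the target lies in a tree that is not relevant, the error is at most $\varepsilon$. If it lies in a relevant tree $i$, the pool has at least $\log(24i)/w_i$ instances. It then contains all $3i$ nodes of the target path with probability at least $7/8$, and on this event the learner recovers the target.

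Now choose one path through each of the $b_i^{\,i}$ nodes at depth $i$ of tree $i$, and take the center $0$. Each path has at least $2i+1$ private nodes and at most $i-1$ shared ones. Hence
$$\mathbf s(1/2,w_i)\ge\big(\log_2(1/w_i)\big)^i\qquad\text{for all }i.$$
So condition (c) of Theorem 4.1 fails. $\square$

**Proof of Proposition 4.3.**

**Step 1. One block.** A *block* with parameters $(k,c)$ is the space and class of Example 1.1, with mass $p^*c$ on each further point. Its classifiers vanish outside the block.

With center $0$, each of them has a petal of mass at least $p^*c$ and a shared part of mass at most $c/2$. So all $k$ form a $(q,\varepsilon)$-star whenever
$$\varepsilon<(p^*-q)c. \tag{15}$$

Now let $p^*<q\le1/2$. Consider a $(q,\varepsilon)$-star, with any center, formed by $n\ge3$ classifiers of the block. A point can lie in the petal of $f_j$ only if $f_j$ differs there from all other members. Outside the cube, only the point $j$ qualifies. The total petal mass is therefore at most $np^*c+c$.

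At a uniform point of the cube, the number $S$ of members equal to one is $\mathrm{Bin}(n,1/2)$. At least $\min(S,n-S)$ members differ from the center, and $\mathbb E\min(S,n-S)\ge(n-\sqrt n)/2$. Each point lies in at most one petal, so the total shared mass is at least $c(n-\sqrt n-2)/2$.

Summing (3) over the members gives $np^*+1>q(n-\sqrt n-2)$. Thus $n(q-p^*)<2+\sqrt n/2\le2\sqrt n$, that is,
$$n\le\frac4{(q-p^*)^2}. \tag{16}$$
This bound also holds for $n\le2$. For $p^*=1/10$, the bounds (15) and (16), together with (4) and Theorem 3.1, give the claims about abstention in Example 1.1.

**Step 2. A union of blocks.** Take disjoint blocks with $k_i=2^i$ and $c_i=c_02^{-i}/i^2$ for $i\ge1$, where $c_0$ normalizes the total mass. Let $\mathcal F$ be the union of their classes. Classifiers of block $i$ have norm at most $c_i$.

Any two classifiers from blocks with $c_i\le\varepsilon/2$ are within $\varepsilon$ of each other. So a $(q,\varepsilon)$-star or an $\varepsilon$-separated set contains at most one of them. The other blocks number $O(\log(e/\varepsilon))$ and contain $O(1/\varepsilon)$ classifiers. Hence $\mathcal N(\varepsilon)=O(1/\varepsilon)$. By (16), $\mathbf s(q,\varepsilon)=O(\log(e/\varepsilon))$ for each $q\in(p^*,1/2]$. Corollary 3.2 gives exponential savings above $p^*$.

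For $p<p^*$, choose $\gamma$ so small that $q=p/(1-\gamma)<p^*$ and $(1+\gamma)q\le1/2$. Applying (15) to the last block that satisfies it gives $\mathbf s(q,\varepsilon)=\Omega\big(1/(\varepsilon\log^2(1/\varepsilon))\big)$. Theorem 3.1(ii), applied at $(q,\varepsilon/(1-\gamma))$, and (4) finish the proof. $\square$

## Appendix F. Auxiliary results

The next lemma turns a distribution with rare disagreements into a star.

**Lemma F.1.** *Let $m$ be a binary function and $B$ a measurable set. Put*
$$a(f)=\mu(\{f\ne m\}\setminus B),\qquad b(f)=\mu(\{f\ne m\}\cap B).$$
*Let $q,\varepsilon,\tau>0$ and $\sigma\in(0,1)$. Let $\nu$ be a finitely supported distribution on $\mathcal F$ such that*

- *$\nu\{f:f(x)\ne m(x)\}\le\tau$ for every $x\in B$, and*
- *$(1-\sigma)b(f)>2q\,a(f)+\varepsilon$ for every $f$ in its support.*

*Then*
$$\mathbf s(q,\varepsilon)\ge\frac\sigma{4(1+2q)\tau}.$$

*Proof.* Put $\sigma'=\sigma/(1+2q)$ and $k=\lfloor\sigma'/(2\tau)\rfloor+1$. Draw $f_1,\dots,f_k$ independently from $\nu$. Let $o_i$ be the mass of the points of $B$ at which both $f_i$ and some other $f_j$ differ from $m$. Then
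$$\mathbb E[o_i\mid f_i]\le(k-1)\tau\,b(f_i)\le\sigma'b(f_i)/2 .$$
By Markov's inequality, $o_i\le\sigma'b(f_i)$ with probability at least $1/2$. So in some outcome at least $k/2$ indices have this property.

Keep only these indices, and take $m$ as the center. Each retained index satisfies $\mu(U_i)\ge b(f_i)-o_i$ and $\mu(D_i\setminus U_i)\le a(f_i)+o_i$. Therefore
$$\mu(U_i)-2q\,\mu(D_i\setminus U_i)\ge(1-\sigma)b(f_i)-2q\,a(f_i)>\varepsilon .$$
We have obtained a star of size at least $k/2\ge\sigma'/(4\tau)$. $\square$

We also use the following published results. In (F1)–(F3), the class $\mathcal F$ has VC dimension $d\ge1$, the probability measure is arbitrary, and $\xi\in(0,1]$.

**(F1)** (Haussler, 1995.) Every $\xi$-separated subset of $\mathcal F$ has at most $e(d+1)(2e/\xi)^d\le(30/\xi)^d$ elements. In particular, $\mathcal F$ has a $\xi$-net of at most this size.

**(F2)** (Blumer et al., 1989, applied to symmetric differences.) There is an absolute constant $C$ such that, with probability at least $1-\delta$, any two members of $\mathcal F$ that agree on an i.i.d. sample of size at least $C\big(d\log(2/\xi)+\log(1/\delta)\big)/\xi$ are within distance $\xi$.

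**(F3)** (Haussler, Littlestone and Warmuth, 1994.) Given $N$ i.i.d. instances labeled by a member of $\mathcal F$, the one-inclusion predictor has expected error at most $2d/N$. On samples inconsistent with $\mathcal F$ we let it output the zero function.

**(F4)** (Massart, 1990.) For $N$ i.i.d. real random variables, with probability at least $1-2e^{-\ell}$, the empirical distribution function is uniformly within $\sqrt{\ell/(2N)}$ of the true one.

**(F5)** (Ville's inequality.) A nonnegative supermartingale starting at $1$ ever exceeds $e^\ell$ with probability at most $e^{-\ell}$.
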